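# Active Constraints in Adaptive Matrix Optimization: Faster Rates for Leon and the Price of an Unknown Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovalev (2026) accelerated Leon, a projection-free variant of One-sided Shampoo, and obtained the rate $O(\operatorname{tr}M/K^2)$ on the unit ball without knowledge of the smoothness operator $M$. That analysis treats diagonal and matrix preconditioners alike, and it does not depend on whether the constraint is active. We show that an active constraint absorbs curvature. Up to constants and logarithms, a variant of Leon replaces $\operatorname{tr}M$ with $\operatorname{tr}(M-K\Lambda)_+$, where $\Lambda$ is the Lagrange multiplier at the solution. A method that knows $M$ can replace $K\Lambda$ with $K^2\Lambda$, but we prove that no adaptive method can improve on the first power of $K$. Moreover, the diagonal and matrix cases separate. If $M\preceq\kappa\Lambda$, then $\tilde O(\kappa^{1/2})$ gradients suffice when $M$ is known. When it is unknown, the complexity is $\tilde\Theta(\kappa^{3/4})$ on a box, and between $\Omega(\kappa^{5/6})$ and $\tilde O(\kappa)$ on the spectral-norm ball.

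## 1 Introduction

AdaGrad (Duchi et al., 2011) and One-sided Shampoo (Xie et al., 2025a; An et al., 2025) learn a preconditioner from the observed gradients. Their natural domains are the box and the spectral-norm ball, respectively. Leon (Jiang et al., 2026) stays inside the spectral ball without projections by playing $-(mm^\top+S)^{-1/2}m$, where $m$ is the sum of the gradients and $S$ accumulates their second moments. Xie et al. (2025b) accelerated One-sided Shampoo, and Kovalev (2026) accelerated Leon. Both obtain the rate $O(\operatorname{tr}M/K^2)$ for convex objectives that are $1$-smooth in an unknown norm $\|\cdot\|_M$.

**The unused term in Leon's preconditioner.** In these analyses of Leon, the term $mm^\top$ only ensures feasibility, and it is dropped from the smoothness bound. However, when the constraint is active, the gradient $g^*$ at the solution is nonzero and this term becomes dominant. Its square root then approximates a multiple of the Lagrange multiplier $\Lambda=(g^*g^{*\top})^{1/2}$. Leon therefore contains a second preconditioner that its guarantees do not reflect.

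> **Question 1.** Can a projection-free adaptive method pay only for the curvature in the directions where the constraint is inactive or weakly active?

**The cost of adaptivity.** In the worst case, the rate $\operatorname{tr}M/K^2$ is what Nesterov's method guarantees when it is given $M$. Thus adaptivity appears to be free, for diagonal and matrix preconditioners alike.

> **Question 2.** Is adaptivity still free when the constraint is active? Do the diagonal and matrix cases still have the same complexity?

**Earlier work.** Active constraints are known to speed up Frank–Wolfe methods on strongly convex sets (Levitin and Polyak, 1966), even without a choice of norm (Kerdreux et al., 2021). They also help Follow-the-Leader on such sets (Huang et al., 2017). These results do not involve Nesterov acceleration, and neither the box nor the spectral ball is strongly convex. In a known norm, restarts give acceleration under quadratic growth (Necoara et al., 2019). For unknown norms, Kunstner et al. (2023) compete with the best diagonal preconditioner up to a factor $O(\sqrt d)$. Martínez-Rubio and Orabona (2026) compete with the best of $k$ norms using $\tilde O(k)$ additional gradients. The bounds below are dimension-independent.

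**Summary of contributions.**

**(i)** We answer Question 1 positively in Section 3. The algorithm uses one gradient per iteration and knows neither $M$ nor $\Lambda$. Its guarantee contains the stochastic Hölder-smooth rate of Kovalev (2026) as a special case.

**(ii)** In Section 4, we give a faster method for the box.

**(iii)** In Section 5, we prove lower bounds for all randomized first-order methods. They show that the box method is optimal up to a logarithm, and that the spectral ball is polynomially harder. Both parts of Question 2 therefore have negative answers.

The table gives the number of exact gradients needed for accuracy $\epsilon$ when $\operatorname{tr}(M-\kappa\Lambda)_+\le\epsilon T^2$. The tilde hides one factor of $\log(2+\operatorname{tr}M/\epsilon)$.

| Setting | $\kappa\le T$ | $T\le\kappa\le T^2$ | $M\preceq\kappa\Lambda$ |
|---|---|---|---|
| $M$ known (standard restarts) | $\tilde O(T)$ | $\tilde O(T)$ | $\tilde O(\kappa^{1/2})$ |
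| $M$ unknown, box | $\tilde\Theta(T)$ | $\tilde\Theta(\sqrt{T\kappa})$ | $\tilde\Theta(\kappa^{3/4})$ |
| $M$ unknown, spectral ball | $\tilde\Theta(T)$ | $\Omega(T^{1/3}\kappa^{2/3})$, $\tilde O(\kappa)$ | $\Omega(\kappa^{5/6})$, $\tilde O(\kappa)$ |

**Notation.** $\mathcal X$ is a finite-dimensional Euclidean space. For self-adjoint operators, $\langle A,B\rangle=\operatorname{tr}AB$, $\preceq$ is the Löwner order, $A_+$ is the positive part, and $\|x\|_A^2=\langle x,Ax\rangle$. We write $\mathbb B_f(x;y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

We use the framework of Kovalev (2026).

**Assumption 1.** $\mathcal H$ is a linear space of self-adjoint operators on $\mathcal X$. It contains $I$, it is closed under $(H,F)\mapsto HFH$, and the orthogonal projection onto it preserves positive definiteness.

Let $\Pi(x)$ be the projection of the operator $x\langle x,\cdot\rangle$ onto $\mathcal H$. The map $\Pi$ is quadratic and convex in the Löwner order, and $\|x\|_H^2=\langle H,\Pi(x)\rangle$ for $H\in\mathcal H$. Spectral functions of elements of $\mathcal H$ lie in $\mathcal H$. The functions
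$$\rho(x)=\|\Pi(x)\|_{\rm op}^{1/2},\qquad \rho_*(x)=\operatorname{tr}\sqrt{\Pi(x)}$$
are dual norms. For positive definite $H\in\mathcal H$, they satisfy $\|x\|_H^2\le\rho^2(x)\operatorname{tr}H$ and $\rho_*^2(x)\le\|x\|_{H^{-1}}^2\operatorname{tr}H$.

We minimize $f$ over $Q=\{x:\rho(x)\le\mathcal R\}$. Fix a solution $x^*$, and let $f^*=f(x^*)$ and $g^*=\nabla f(x^*)$. For nonsmooth $f$, the symbol $\nabla f$ denotes a selection of subgradients for which $g^*$ certifies optimality.

**Assumption 2.** The function $f$ is convex, and $\mathbb B_f(x;y)\le\frac12\|x-y\|_M^2+\omega$ for all $x,y\in\mathcal X$, where $M\in\mathcal H$ is positive definite and $\omega\ge0$.

**Assumption 3.** Stochastic gradients are unbiased, and their noise $\xi$ satisfies $\mathbb E\|\xi\|_{B^{-1}}^2\le\sigma^2$, where $B\in\mathcal H$ is positive definite and $\operatorname{tr}B=1$.

The slack $\omega$ covers Hölder-smooth functions (Nesterov, 2015). Using $\mathbb B_f(z;y)\ge0$ at $z=x-M^{-1}(\nabla f(x)-\nabla f(y))$ gives the standard consequence
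$$\tfrac12\|\nabla f(x)-\nabla f(y)\|_{M^{-1}}^2\le\mathbb B_f(x;y)+\omega.\tag{1}$$

Define the *multiplier* and the *excess curvature* by
$$\Lambda=\mathcal R^{-1}\sqrt{\Pi(g^*)},\qquad \mathcal E(\kappa)=\mathcal R^2\operatorname{tr}(M-\kappa\Lambda)_+ .$$
The function $\mathcal E$ decreases from $\mathcal R^2\operatorname{tr}M$ to $\mathcal R^2\operatorname{tr}(P_0M)$, where $P_0$ is the projector onto $\ker\Lambda$. There are two main examples.

- **Box.** Here $Q=[-1,1]^d$, $M=\operatorname{diag}(b)$, and $\mathcal E(\kappa)=\sum_i(b_i-\kappa|g_i^*|)_+$.
- **Spectral ball.** Here $Q=\{X\in\mathbb R^{d_1\times d_2}:\|X\|_{\rm op}\le1\}$, $\mathcal H$ consists of left multiplications, and $\mathcal R=d_2^{-1/2}$. In terms of $d_1\times d_1$ matrices, $\Lambda=(g^*g^{*\top})^{1/2}$ and $\mathcal E(\kappa)=\operatorname{tr}(M-\kappa\Lambda)_+$.

**Lemma 1.** For all $x\in Q$ and $\kappa\ge0$, we have $\|x-x^*\|_M^2\le4\mathcal E(\kappa)+2\kappa[f(x)-f^*]$.

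This gives the benchmark for known $M$ and $\sigma=\omega=0$. Started at $x$, the accelerated gradient method with projections in $\|\cdot\|_M$ has error at most $2\|x-x^*\|_M^2/t^2$ after $t$ steps (Beck and Teboulle, 2009). By Lemma 1, $p$ consecutive runs of length $t$, started at the origin, give the error
$$\frac{16\,\mathcal E(t^2/8)}{t^2}+\frac{4\,\mathcal E(0)}{2^pt^2}.\tag{2}$$

## 3 Accelerated Leon with Active Constraints

### 3.1 Algorithm

For positive definite $S\in\mathcal H$, Leon's potential is $\Psi(m;S)=\mathcal R\operatorname{tr}\sqrt{\Pi(m)+S}$. It is convex in $m$ and satisfies (Jiang et al., 2026; Kovalev, 2026)
$$\nabla\Psi(m;S)=\mathcal R[\Pi(m)+S]^{-1/2}m\in Q,\qquad \Psi(m;S)\ge\mathcal R\rho_*(m).\tag{3}$$

Fix $p\ge3$. Let $\alpha_0=A_0=a_0=1$, and for $k\ge1$ let
$$\alpha_k=2+\frac{k-1}{p},\qquad A_k=\frac{A_{k-1}}{1-1/\alpha_k},\qquad a_k=\frac{A_k}{\alpha_k}.$$
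Then $A_k=A_{k-1}+a_k\le2A_{k-1}$ and $a_{k-1}\le a_k\le2a_{k-1}$.

> **Algorithm 1.** Let $g_k$ denote a stochastic gradient at $\bar x_k$, where $\bar x_{-1}=0$.
>
> Set $S_0=\delta^2I$, $x_0=\bar x_0=-\nabla\Psi(g_{-1};S_0)$, and $m_0=g_0$. For $k=1,\dots,K$:
>
> 1. $\tilde m_k=m_{k-1}+a_kg_{k-1}$ and $x_k=-\nabla\Psi(\tilde m_k;S_{k-1})$.
> 2. $\bar x_k=x_k/\alpha_k+(1-1/\alpha_k)\bar x_{k-1}$ and $m_k=m_{k-1}+a_kg_k$.
> 3. $S_k=S_{k-1}+a_k^2\Pi(g_k-g_{k-1})+(a_k^2/\alpha_k)\Pi(g_k-\bar g_{k-1})$, where $\bar g_{k-1}=m_{k-1}/A_{k-1}$.

Steps 1 and 2 are the optimistic averaging scheme of Cutkosky (2019) and Joulani et al. (2020). The last term of step 3 is a centered second moment, as in AdaBelief (Zhuang et al., 2020), but with the small weight $1/\alpha_k$. It ensures that whenever the momentum loses a direction, $S_k$ retains it.

### 3.2 Convergence Analysis

Let $H_k=\sqrt{\Pi(\tilde m_k)+S_k}$ and $D_k=S_k-S_{k-1}$. We first bound the regret without dropping the momentum from $H_k$. The proof uses Kovalev's gradient stability computation.

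**Lemma 2.** The iterates of Algorithm 1 satisfy
$$\sum_{k=1}^Ka_k\langle g_k,x_k\rangle+\Psi(m_K;S_K)\le\Psi(m_0;S_0)+\tfrac52\mathcal R\sum_{k=1}^K\langle H_k^{-1},D_k\rangle .$$

The operators $H_k$ are not monotone, so the last sum does not telescope. The next lemma shows that, over a window, it behaves as if the preconditioner had been initialized with the unknown multiplier. Define $\Phi(V;D)=\operatorname{tr}\sqrt{V+D}-\operatorname{tr}\sqrt V$.

**Lemma 3.** If $0\le j<l$ and $A_l\le4A_j$, then
$$\sum_{k=j+1}^l\langle H_k^{-1},D_k\rangle\le17\,\Phi\big(a_j^2\Pi(g^*);\ S_l-S_j+a_j^2\Pi(\bar g_j-g^*)\big).$$

**Theorem 1.** There is an absolute constant $c>0$ such that, under Assumptions 1–3, for all $\delta>0$, $K\ge3p$, and $t=K/p$,
$$\mathbb E f(\bar x_K)-f^*\le O\left(\frac{\mathcal E(ct)}{t^2}+\frac{\mathcal E(0)+\delta\mathcal R\dim\mathcal X}{2^pt^2}+\frac{\sigma\mathcal R}{\sqrt t}+\omega t\right).$$

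The parameter $\delta$ can be arbitrarily small, so the bound is dimension-independent.

If $f$ is $(\mathcal L,\nu)$-Hölder smooth in $\|\cdot\|_B$, then Assumption 2 holds for every $\omega>0$ with $M=O(\mathcal L^{2/(1+\nu)}\omega^{-(1-\nu)/(1+\nu)})B$. Taking $p=3$ and $\omega=\mathcal L\mathcal R^{1+\nu}K^{-3(1+\nu)/2}$ recovers the rate $\mathcal L\mathcal R^{1+\nu}K^{-(1+3\nu)/2}+\sigma\mathcal RK^{-1/2}$ of Kovalev (2026).

Now let $\sigma=\omega=0$ and $p=3+\log_2(1+\mathcal E(0)/\epsilon)$. The same run reaches accuracy $\epsilon$ in $O(p(T+\kappa))$ iterations for every pair $T,\kappa\ge1$ with $\mathcal E(\kappa)\le\epsilon T^2$. The previous guarantee was $O(\sqrt{\mathcal E(0)/\epsilon})$. In particular, when $\Lambda\succ0$, the complexity is logarithmic in $1/\epsilon$ without strong convexity.

## 4 An Optimal Method for the Box

Theorem 1 has $\mathcal E(ct)$ where (2) has $\mathcal E(t^2/8)$. On the box, part of this gap can be closed. In this section, $\sigma=\omega=0$.

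The idea is to make each coordinate leave its starting value slowly. If it moves the wrong way, it then stays wrong for many steps. The multiplier penalizes each of these steps, and this penalty covers the cost of discovering the curvature of that coordinate.

Let $N=rn$, and divide $\{1,\dots,N\}$ into $r$ blocks $(j,j+n]$, where $j=0,n,2n,\dots$. Define weights $w_{ik}$ for $0\le i<k\le N$, initially zero, as follows.

- For each $k\ge1$, add $N+k-1$ to $w_{k-1,k}$.
- For each block $(j,j+n]$ and each $k$ in it, add $r$ to $w_{jk}$. If $k<j+n$, also add $r$ to $w_{k,j+n}$.

We use a scalar learner on $[0,1]$. Given numbers $g_0,g_1,\dots$, let $h_k^2=\sum_{i=1}^k(g_i-g_{i-1})^2$ and $v_0=0$. Let $\hat y_k$ and $v_k$ minimize $gy+\frac12h_{k-1}(y-v_{k-1})^2$ over $y\in[0,1]$ for $g=g_{k-1}$ and $g=g_k$, respectively. This is optimistic gradient descent (Rakhlin and Sridharan, 2013). Our learner plays the damped point
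$$y_k=c_k\hat y_k,\qquad c_k=\min\Big\{1,\ \frac2n\sum_{i=1}^k\hat y_i\Big\}.\tag{4}$$

**Lemma 4.** Let $V=\frac1N\sum_{i<k}w_{ik}(g_k-g_i)^2$. For all $u\in[0,1]$,
$$\sum_{k=1}^Ng_k(y_k-u)\le2c_N\sqrt V+un\big(7\sqrt V+|g_0|\big),\qquad c_N^2\le\frac4n\sum_{k=1}^Ny_k .$$

> **Algorithm 2 (one epoch).** The input is $z_0\in[-1,1]^d$. In each coordinate, run two copies of (4), fed with that coordinate of $\nabla f(z_k)$ and of $-\nabla f(z_k)$. Call their plays $y_k^+$ and $y_k^-$. For $k=1,\dots,N$, set
> $$x_k=z_0+(1-z_0)\odot y_k^+-(1+z_0)\odot y_k^-,\qquad z_k=\frac{x_k+\sum_{i<k}w_{ik}z_i}{1+\sum_{i<k}w_{ik}},$$
> where $\odot$ is the coordinatewise product. The output is $z_N$.

All these points lie in the box.

**Lemma 5.** If $\kappa\ge1$ and $\min\{r^2,rn^2\}\ge1000\kappa$, then
$$f(z_N)-f^*\le0.8\,[f(z_0)-f^*]+80\,\mathcal E(\kappa)/r^2.$$

**Theorem 2.** Let $1\le\kappa\le T^2$ and $\mathcal E(\kappa)\le\epsilon T^2$. Repeat Algorithm 2 with $r=\lceil32T\rceil$ and $n=\lceil\sqrt{1000\kappa/r}\rceil$, starting from $-\operatorname{sign}\nabla f(0)$. Then accuracy $\epsilon$ is reached after
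$$O\big((T+\sqrt{T\kappa})\log(2+\mathcal E(0)/\epsilon)\big)$$
gradient evaluations.

The method needs the two numbers $T$ and $\kappa$, but no information about individual coordinates. If $M\preceq\kappa\Lambda$, the choice $T=\sqrt\kappa$ gives $\tilde O(\kappa^{3/4})$.

## 5 Lower Bounds

A *method* queries $(f,\nabla f)$ at points of $Q$ and outputs a point of $Q$. It may be randomized, and it may know $T$, $\kappa$, $\epsilon$, and the distribution of the problem.

We use chains that reveal one random object per query, following Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

**Lemma 6.** Let $\mathcal F_0\subset\dots\subset\mathcal F_N=\mathcal F_{N+1}$ be a filtration. Let $L_0,\dots,L_N$ be random linear forms, where $L_j$ is $\mathcal F_{j+1}$-measurable, and let $x^*$ minimize $\sum_{j\ge0}L_j$ over $Q$. Suppose that for each $j\ge1$:

- $\mu_j=L_j(x^*)$ is deterministic and positive;
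- $\mathbb EL_j(x)^2\le\mu_j^2/(8N^2)$ for every $\mathcal F_{j-1}$-measurable $x\in Q$.

Then the convex function $f=L_0+\sum_{j\ge1}\mu_j^{-1}(L_j-\mu_j/2)_+^2$ is minimized over $Q$ at $x^*$, and
$$g^*=\sum_{j\ge0}L_j,\qquad \mathbb B_f(x+v;x)\le\sum_{j\ge1}\frac{L_j(v)^2}{\mu_j}.$$
Every method with $K<N$ queries has error at least $\frac14\sum_{j>K}\mu_j$ with probability at least $1/2$.

The difficulty is that the multiplier must be large wherever the curvature is large, yet it must not reveal those directions. In our constructions, the multiplier is initially spread evenly over a very large space. Each link moves a portion of it onto the direction that the link reveals. For matrices, we also place the part of the solution that has to be discovered in directions of low curvature, which yields a larger exponent.

**Theorem 3.** There are absolute constants $c,T_0>0$ with the following property. Let $\epsilon>0$, $T\ge T_0$, and $T\le\kappa\le T^2$. In each case below, there are a dimension and a distribution over problems that satisfy Assumption 2 with $\omega=0$ and
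$$\mathcal E(\kappa)\le\epsilon T^2,\qquad \mathcal E(T^2)=0,\qquad \mathcal E(0)\le\epsilon\kappa^2,\tag{5}$$
on which every method with at most $K$ queries has error greater than $\epsilon$ with probability at least $1/2$:

**(i)** the box, with $K=c\sqrt{T\kappa}$;

**(ii)** the spectral ball, with $K=cT^{1/3}\kappa^{2/3}$.

By the last condition in (5), the logarithms in our upper bounds are $O(\log\kappa)$ on these problems. There are two consequences.

First, $\mathcal E(ct)$ in Theorem 1 cannot be replaced with $\mathcal E(ct^a)$ for any $a\in(1,2]$, by any method and even at a polylogarithmic loss. Such a bound would solve the case $\kappa=T^a$ in nearly $T$ queries, whereas $\Omega(T^{(1+a)/2})$ are necessary.

Second, for $\kappa=T^2$ the hard problems satisfy $M\preceq\kappa\Lambda$. The exponent of $\kappa$ is therefore exactly $3/4$ on the box and at least $5/6$ on the spectral ball. Hence no single bound in terms of $\mathcal E$ that is valid for all spaces $\mathcal H$ can be tight for the box. We do not determine the exact matrix exponent, which lies in $[5/6,1]$.

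## A Proofs for Sections 2 and 3

By rescaling, we assume $\mathcal R=1$ in this appendix. We use the operator monotonicity of the square root throughout.

### A.1 Proof of Lemma 1

Since $\Lambda^2=\Pi(g^*)$, we have $\|g^*\|_{P_0}=0$, so $g^*$ lies in the range of $\Lambda$. Let $z=-\Lambda^\dagger g^*$, where $\Lambda^\dagger$ is the pseudoinverse. Then $\|z\|_\Lambda^2=\operatorname{tr}\Lambda$. Optimality gives $\langle g^*,x^*\rangle=-\rho_*(g^*)=-\operatorname{tr}\Lambda$. Hence, for $x\in Q$,
$$\tfrac12\|x-z\|_\Lambda^2\le\langle g^*,x\rangle+\operatorname{tr}\Lambda=\langle g^*,x-x^*\rangle\le f(x)-f^*.$$
Taking $x=x^*$ shows that $z$ can be replaced with $x^*$. The claim follows from $M\preceq(M-\kappa\Lambda)_++\kappa\Lambda$ and $\rho(x-x^*)\le2$. ∎

### A.2 Properties of $\Phi$

For $V,D,W\succeq0$ and $F\succ0$, the following hold.

**(a)** $\Phi(V;D)$ is nonincreasing in $V$. It is nondecreasing and subadditive in $D$.

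**(b)** If $V\succ0$, then $\Phi(V;D)\le\langle(V+D)^{-1/2},D\rangle\le2\Phi(V;D)$.

**(c)** $\Phi(W^2;D)\le\operatorname{tr}(F-W)_++\langle F^{-1},D\rangle$.

For $V\succ0$, we have $\Phi(V;D)=\frac12\int_0^1\langle(V+sD)^{-1/2},D\rangle\,ds$. This gives monotonicity in $V$, which extends to $V\succeq0$ by continuity. The rest of (a) follows from $\Phi(V;D+D')=\Phi(V;D)+\Phi(V+D;D')$. Property (b) follows from $s(V+D)\preceq V+sD\preceq V+D$.

For (c), let $E=(F-W)_+$. Since $(W+E)^2\preceq2(W^2+E^2)$, we have $\sqrt{W^2+E^2}\succeq F/2$. Therefore
$$\Phi(W^2;D)\le\Phi(W^2;E^2)+\Phi(W^2+E^2;D)\le\operatorname{tr}E+\langle F^{-1},D\rangle.\qquad∎$$

### A.3 Proof of Lemma 2

Fix $k$. Let $H=H_k$, $G=\sqrt{\Pi(\tilde m_k)+S_{k-1}}$, $\Delta=m_k-\tilde m_k$, and $e=\langle H^{-1},D_k\rangle$. Step 3 gives $\|\Delta\|_{H^{-1}}^2\le e$, and (b) gives $\operatorname{tr}H-\operatorname{tr}G\le e$.

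Let $R=H^{-1}-G^{-1}$. Since $RHR\in\mathcal H$ and $\Pi(\tilde m_k)\preceq G^2$,
$$\|R\tilde m_k\|_H^2\le\langle RHR,G^2\rangle=\langle H^{-1},G^2\rangle-2\operatorname{tr}G+\operatorname{tr}H\le\operatorname{tr}H-\operatorname{tr}G\le e.$$
The concavity of the trace square root and the identity $x_k=-G^{-1}\tilde m_k$ now give
$$\Psi(m_k;S_k)\le\operatorname{tr}H+\langle H^{-1}\tilde m_k,\Delta\rangle+\tfrac12\|\Delta\|_{H^{-1}}^2\le\Psi(\tilde m_k;S_{k-1})-\langle x_k,\Delta\rangle+\tfrac52e.$$
By convexity, $\Psi(\tilde m_k;S_{k-1})\le\Psi(m_{k-1};S_{k-1})-a_k\langle x_k,g_{k-1}\rangle$. Since $\Delta+a_kg_{k-1}=a_kg_k$, summing over $k$ proves the lemma. ∎

### A.4 Proof of Lemma 3

Let $V=a_j^2\Pi(\bar g_j)$ and $j<k\le l$. We have
$$\bar g_j=\bar g_k-\sum_{i=j+1}^k\frac{g_i-\bar g_{i-1}}{\alpha_i},\qquad \sum_{i=j+1}^k\frac1{\alpha_i}\le\ln\frac{A_k}{A_j}\le2.$$
Using the convexity of $\Pi$ and $a_j\le a_k\le A_k/2$, we obtain
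$$V\preceq\tfrac12\Pi(m_k)+4\sum_{i=j+1}^k\frac{a_i^2}{\alpha_i}\Pi(g_i-\bar g_{i-1})\preceq\Pi(\tilde m_k)+\Pi(m_k-\tilde m_k)+4S_k\preceq5H_k^2.$$
Thus $H_k^{-1}\preceq\sqrt6\,(V+S_k)^{-1/2}$.

Let $\Xi=a_j^2\Pi(\bar g_j-g^*)$ and $D=S_l-S_j+\Xi$. By (b), telescoping, and (a), the sum in the lemma is at most $2\sqrt6\,\Phi(V+S_j;D)$.

Let $V^*=a_j^2\Pi(g^*)$. Then $V^*\preceq2V+2\Xi$, so $V^*+S_j+D\preceq3(V+S_j+D)$. By (b) and (a),
$$\Phi(V+S_j;D)\le\sqrt3\,\langle(V^*+S_j+D)^{-1/2},D\rangle\le2\sqrt3\,\Phi(V^*;D).$$
Finally, $2\sqrt6\cdot2\sqrt3<17$. ∎

### A.5 Proof of Theorem 1

Write $g_k-g^*=e_k+\xi_k$, where $e_k=\nabla f(\bar x_k)-g^*$. Let $\bar e_k$ and $\bar\xi_k$ be the averages over $0\le i\le k$ with weights $a_i$. Unmarked norms in this proof are $\|\cdot\|_{M^{-1}}$. Define
$$\Sigma_1=\sum_{k=1}^KA_{k-1}\|e_k-e_{k-1}\|^2,\qquad \Sigma_2=\sum_{k=0}^Ka_k\|e_k\|^2.$$

**Reduction to regret.** With $A_{-1}=0$, step 2 gives
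$$a_k\langle\nabla f(\bar x_k),x_k-x^*\rangle=A_k[f(\bar x_k)-f^*]-A_{k-1}[f(\bar x_{k-1})-f^*]+A_{k-1}\mathbb B_f(\bar x_{k-1};\bar x_k)+a_k\mathbb B_f(x^*;\bar x_k).$$
Sum over $k$ and take expectations. By (1), (3), Lemma 2, and $\sum_kA_k\le\alpha_KA_K$,
$$\mathbb E\Big[A_K[f(\bar x_K)-f^*]+\tfrac12(\Sigma_1+\Sigma_2)\Big]\le\mathbb E\Big[I_0+\tfrac52\sum_{k=1}^K\langle H_k^{-1},D_k\rangle\Big]+\omega\alpha_KA_K,\tag{6}$$
where $I_0=\langle g_0,x_0\rangle+\Psi(g_0;S_0)$.

**The initial term.** Convexity gives $\langle g_{-1},x_0\rangle+\Psi(g_{-1};S_0)\le\Psi(0;S_0)$. Hence (3) implies $I_0\le\delta\dim\mathcal X+2\rho_*(g_0-g_{-1})$.

Let $v=e_0-e_{-1}$. Adding (1) for both orders of its arguments gives $\|v\|^2\le\langle v,x_0\rangle+2\omega$. Thus $\rho_*^2(v)\le\operatorname{tr}M\,(\rho_*(v)+2\omega)$, so $\rho_*(v)\le\operatorname{tr}M+2\omega$. Consequently,
$$\mathbb EI_0\le\delta\dim\mathcal X+2\mathcal E(0)+4\omega+4\sigma.\tag{7}$$

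**Windows.** Starting from $j=0$, let $l$ be the first index with $A_l\ge2A_j$, truncated at $K$, and repeat from $l$. This partitions $\{1,\dots,K\}$ into windows $(j,l]$ with $A_l\le4A_j$. Let $\mathcal J$ be the set of their left endpoints. For each window, define
$$Z_j=a_j^2\Pi(\bar e_j)+\sum_{k=j+1}^la_k^2\big[\Pi(e_k-e_{k-1})+\alpha_k^{-1}\Pi(e_k-\bar e_{k-1})\big],$$
and define $Z_j'$ in the same way with $\xi$ in place of $e$.

The second argument of $\Phi$ in Lemma 3 is at most $2Z_j+2Z_j'$. Let $\lambda_j=A_j/\alpha_j^2$ and $c_1=1/20000$. Apply (a), and then (c) with $W=a_j\Lambda$ and $F=\lambda_jM/c_1$. This gives
$$\tfrac52\sum_{k=1}^K\langle H_k^{-1},D_k\rangle\le85\sum_{j\in\mathcal J}\Big[\frac{\lambda_j}{c_1}\mathcal E(c_1\alpha_j)+\frac{c_1}{\lambda_j}\langle M^{-1},Z_j\rangle+\operatorname{tr}\sqrt{Z_j'}\Big].\tag{8}$$

**The middle term of (8).** By Cauchy–Schwarz and $\sum_{i\le j}a_iA_i^{-1/2}\le2\sqrt{A_j}$,
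$$\|\bar e_j\|^2\le2A_j^{-3/2}\sum_{i\le j}a_i\sqrt{A_i}\,\|e_i\|^2.$$
We also have $\sum_{j\in\mathcal J,\,j\ge i}A_j^{-1/2}\le4A_i^{-1/2}$ and $\sum_{j\ge i}a_{j+1}A_j^{-3/2}\le6A_i^{-1/2}$. Exchanging sums yields the Hardy-type inequalities
$$\sum_{j\in\mathcal J}A_j\|\bar e_j\|^2\le8\Sigma_2,\qquad \sum_{k=1}^Ka_k\|\bar e_{k-1}\|^2\le12\Sigma_2.$$
Within a window, $a_k^2/\lambda_j\le4A_k$. Hence
$$\sum_{j\in\mathcal J}\frac{\langle M^{-1},Z_j\rangle}{\lambda_j}\le8\Sigma_2+8\Sigma_1+4\sum_{k=1}^Ka_k\|e_k-\bar e_{k-1}\|^2\le112(\Sigma_1+\Sigma_2).$$
Since $85\cdot112\,c_1\le1/2$, this term is absorbed by the left side of (6).

**The last term of (8).** We have $\mathbb E\langle B^{-1},Z_j'\rangle\le7\sigma^2\sum_{k=j+1}^la_k^2\le21\sigma^2a_KA_j$ and $\operatorname{tr}\sqrt{Z_j'}\le\langle B^{-1},Z_j'\rangle^{1/2}$. The values $A_j$ at least double along $\mathcal J$. The total expected contribution is therefore $O(\sigma\sqrt{a_KA_K})=O(\sigma A_K/\sqrt{\alpha_K})$.

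**The first term of (8).** For $k\ge2$, Bernoulli's inequality gives $A_{k-1}/A_k\le(\alpha_{k-1}/\alpha_k)^p$. Thus, for $j\ge1$ and $\theta_j=A_j/A_K$,
$$\alpha_j\ge\alpha_K\theta_j^{1/p},\qquad \lambda_j/A_K\le\theta_j^{1-2/p}/\alpha_K^2.$$
The numbers $\theta_j^{1-2/p}$ grow by a factor of at least $2^{1/3}$ along $\mathcal J$. Indices with $\theta_j\ge2^{-p}$ have $\alpha_j\ge\alpha_K/2$. Separating them from the others gives
$$\frac1{A_K}\sum_{j\in\mathcal J\setminus\{0\}}\lambda_j\mathcal E(c_1\alpha_j)\le O\Big(\frac{\mathcal E(c_1\alpha_K/2)+2^{-p}\mathcal E(0)}{\alpha_K^2}\Big).$$

Since $\alpha_K\ge4$, we also have $1/A_K\le\frac12(2/\alpha_K)^p\le2^{3-p}/\alpha_K^2$. This handles the index $j=0$ and the term (7). Dividing (6) by $A_K$ and using $t\le\alpha_K\le2t$ proves the theorem with $c=c_1/2$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4

Let $j(k)$ be the left endpoint of the block containing $k$. The definition of the weights implies
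$$h_N^2\le V,\qquad \sum_k(g_k-g_{j(k)})^2\le nV,\qquad (g_{j+n}-g_j)^2\le2V\ \text{ for every block}.\tag{9}$$

**Regret on intervals.** The optimality conditions for $\hat y_k$ and $v_k$ give
$$g_k(\hat y_k-u)\le\tfrac{h_{k-1}}2\big[(u-v_{k-1})^2-(u-v_k)^2\big]+(g_k-g_{k-1})(\hat y_k-v_k)-\tfrac{h_{k-1}}2(\hat y_k-v_k)^2.$$
By Young's inequality with weight $h_k$, the last two terms total at most $\frac32(h_k-h_{k-1})$. Hence, for every interval $I$,
$$\sum_{k\in I}g_k(\hat y_k-u)\le2h_N\le2\sqrt V.\tag{10}$$

**The case $u=0$.** With $c_0=0$, summation by parts and (10) give
$$\sum_kg_ky_k=\sum_i(c_i-c_{i-1})\sum_{k\ge i}g_k\hat y_k\le2c_N\sqrt V.$$
Also, $c_k^2-c_{k-1}^2\le2c_k(c_k-c_{k-1})\le4y_k/n$, which proves the second claim of the lemma.

**The case $u=1$.** Let $\tau\ge0$ be the last index with $c_\tau<1$, so that $\sum_{k\le\tau}\hat y_k<n/2$. Consider a block $(j,j+n]\subset[1,\tau]$, and let $s>n/2$ be the sum of $1-\hat y_k$ over it. By (10), (9), and Cauchy–Schwarz,
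$$-g_js\le2\sqrt V+\sqrt{snV}.$$
Hence $-g_j\le6\sqrt V$, and (9) gives $-g_{j+n}\le8\sqrt V$. It follows that $-g_{j(k)}\le8\sqrt V+|g_0|$ for all $k\le\tau$.

The numbers $\hat y_k-y_k\in[0,1]$ vanish for $k>\tau$ and sum to at most $n/2$. Therefore
$$-\sum_kg_k(\hat y_k-y_k)\le\tfrac n2\big(8\sqrt V+|g_0|\big)+\sqrt{n/2}\,\sqrt{nV}.$$
Adding (10) gives $\sum_kg_k(y_k-1)\le n(7\sqrt V+|g_0|)$. The general case is a convex combination of the two cases. ∎

### B.2 Proof of Lemma 5

Let $F_k=f(z_k)-f^*$. For $0<k<N$, the weights satisfy $1+\sum_iw_{ik}=\sum_lw_{kl}$. Moreover, $\sum_lw_{0l}=2N$ and $1+\sum_iw_{iN}=3N$.

By definition, $x_k-x^*=z_k-x^*+\sum_iw_{ik}(z_k-z_i)$. Summing this identity over $k$ gives $3Nz_N=2Nz_0+\sum_kx_k$. Pairing it with $\nabla f(z_k)$, using (1), and then summing gives
$$3NF_N-2NF_0+\sum_{i=1}^d\frac{NV_i}{2b_i}\le\sum_{k=1}^N\langle\nabla f(z_k),x_k-x^*\rangle,\tag{11}$$
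where $V_i$ is the quantity of Lemma 4 for coordinate $i$.

**One coordinate.** Drop the coordinate index. Write $x^*=z_0+(1-z_0)u^+-(1+z_0)u^-$, with $u^\pm\in[0,1]$ and $u^+u^-=0$. Let $q=(1-z_0)c_N^++(1+z_0)c_N^-\le2$. By Lemma 4 and Young's inequality, the contribution of this coordinate to the right side of (11) is at most
$$2q\sqrt V+n|x^*-z_0|\big(7\sqrt V+|g_0|\big)\le\frac{NV}{2b}+\frac{4bq^2}N+\frac{49n^2b(x^*-z_0)^2}N+n|x^*-z_0||g_0|.\tag{12}$$

If $g^*\ne0$, then $x^*=-\operatorname{sign}g^*$. Suppose $x^*=-1$; the other case is symmetric. Then $(1-z_0)y_k^+\le|x_k-x^*|$ and $(1+z_0)y_k^-\le|z_0-x^*|$. By Cauchy–Schwarz and Lemma 4,
$$q^2\le2\big[(1-z_0)(c_N^+)^2+(1+z_0)(c_N^-)^2\big]\le\frac8n\sum_k\big(|x_k-x^*|+|z_0-x^*|\big).$$

**Summing over coordinates.** For $x\in Q$, we have $\sum_i|g_i^*||x_i-x_i^*|=\langle g^*,x-x^*\rangle$. Together with the formula for $z_N$, this gives $\sum_i|g_i^*|q_i^2\le24NF_N/n$. Hence
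$$\sum_ib_iq_i^2\le4\mathcal E(\kappa)+24\kappa NF_N/n.$$

Let $s=\|z_0-x^*\|_M^2$. By (1), $\|\nabla f(z_0)-g^*\|_{M^{-1}}^2\le2F_0$. Therefore $\sum_i|x_i^*-z_{0,i}||\nabla_if(z_0)|\le F_0+\sqrt{2sF_0}$.

Substituting (12) into (11) and dividing by $N$ gives
$$3F_N\le2F_0+\frac{16\mathcal E(\kappa)}{N^2}+\frac{96\kappa F_N}{rn^2}+\frac{49s}{r^2}+\frac{F_0+\sqrt{2sF_0}}r.$$
Now use $\sqrt{2sF_0}/r\le F_0/10+5s/r^2$, the bound $s\le4\mathcal E(\kappa)+2\kappa F_0$ from Lemma 1, and the assumptions on $r$ and $n$. The result is $2.9F_N\le2.24F_0+232\,\mathcal E(\kappa)/r^2$. ∎

### B.3 Proof of Theorem 2

The starting point minimizes the linearization of $f$ at the origin, so its error is at most $\mathcal E(0)/2$. By Lemma 5, the error after $j$ epochs is at most
$$0.8^j\mathcal E(0)+400\,\mathcal E(\kappa)/r^2\le0.8^j\mathcal E(0)+0.4\epsilon.$$
Each epoch takes $rn=O(T+\sqrt{T\kappa})$ gradients. ∎

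## C Proofs for Section 5

### C.1 Proof of Lemma 6

The function $\phi_j(s)=\mu_j^{-1}(s-\mu_j/2)_+^2$ is convex and $(2/\mu_j)$-smooth, and $\phi_j'(\mu_j)=1$. This proves the claims about $g^*$, $x^*$, and $\mathbb B_f$.

Fix the randomness of the method. Answer its $t$-th query $x_t$ using $f_t=L_0+\sum_{1\le j<t}\phi_j(L_j)$, and call its output $x_{K+1}$. Since $f_t$ is $\mathcal F_t$-measurable, $x_t$ is $\mathcal F_{t-1}$-measurable.

By Chebyshev's inequality and a union bound over at most $N^2$ pairs, with probability at least $1/2$ we have $L_j(x_t)<\mu_j/2$ for all $t\le K+1$ and $j\ge t$. On this event, $f=f_t$ near $x_t$, so the run coincides with the run on $f$. Moreover,
$$f(x_{K+1})-f^*\ge\mathbb B_f(x_{K+1};x^*)\ge\sum_{j>K}\mathbb B_{\phi_j}\big(L_j(x_{K+1});\mu_j\big)\ge\sum_{j>K}\frac{\mu_j}4.\qquad∎$$

### C.2 Proof of Theorem 3

Scaling $f$ scales $\mathcal E$, so we may take $\epsilon=1/32$. Let $r=\lfloor c_0T\rfloor$, where $c_0$ is a small absolute constant, and let $T_0=1/c_0$. Below, $C$ is an absolute constant that does not depend on $c_0$.

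Both constructions use the following identity. Given linear forms $\zeta_1,\dots,\zeta_N$ and numbers $\gamma_j$ and $\nu_j$, set $\beta_j=\sum_{i=j}^N(\nu_i-\gamma_i)$ and $\zeta_{N+1}=0$. Then
$$\Gamma_0=-\beta_1\zeta_1,\quad \Gamma_j=\nu_j\zeta_j+\beta_{j+1}(\zeta_j-\zeta_{j+1})\qquad\text{satisfy}\qquad\sum_{j=0}^N\Gamma_j=\sum_{j=1}^N\gamma_j\zeta_j.\tag{13}$$

#### (i) The box

**Construction.** Let $n=\lfloor\sqrt{\kappa/T}\rfloor$, $N=r(n+1)$, and $d=q^3$, where $q$ is sufficiently large in terms of $r$ and $n$. Draw $N$ sets in the order
$$U_1,W_{11},\dots,W_{1n},\ U_2,W_{21},\dots,W_{rn}.$$
Each $U_s$ is a uniform $q^2$-subset of $[d]$ disjoint from the earlier sets $U_{s'}$. Each $W_{si}$ is a uniform $q$-subset of $U_s$ disjoint from the earlier sets $W_{si'}$. Let $\mathcal F_j$ be generated by the first $j$ sets.

Let $u_A=\mathbf 1_A/|A|$ be the averaging form of a set $A$. Define $\zeta_j$ and $\gamma_j$ according to the $j$-th set:

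- for $U_s$, let $\zeta_j=(u_{U_s}-u_{[d]})/(1-r/q)$ and $\gamma_j=(1-1/r)(1-r/q)$;
- for $W_{si}$, let $\zeta_j=u_{U_s}-u_{W_{si}}$ and $\gamma_j=-1/n$.

Call $j$ *inner* if the $j$-th and $(j+1)$-th sets are both of the second kind. Let $\nu_j=1/(rn)$ for inner $j$, and $\nu_j=1/r$ for the remaining $2r$ indices. For each $s$, the corresponding $\gamma_j$ sum to a number in $[-2/r,0]$. Hence $0\le\beta_j\le6$.

Set $L_0=\Gamma_0+(2r-1)u_{[d]}$ and $L_j=\Gamma_j$ for $j\ge1$.

**Solution.** By (13),
$$g^*=ru_{[d]}-\frac1r\sum_su_{U_s}+\frac1n\sum_{s,i}u_{W_{si}}.$$
For large $q$, this vector is negative on $U^\circ=\bigcup_sU_s\setminus\bigcup_{s,i}W_{si}$ and positive elsewhere. Thus $x^*=1$ on $U^\circ$ and $x^*=-1$ elsewhere. Substitution gives $\zeta_j(x^*)=2(1-n/q)$ for all $j$. Hence $\mu_j=2(1-n/q)\nu_j\ge\nu_j$.

**Concentration.** Condition on $\mathcal F_{j-1}$ and fix $x\in Q$. The average of $x$ over the $j$-th set has variance at most $1/q$. Its mean is within $2\max\{r,n\}/q$ of the average over the parent set, which is $[d]$ or $U_s$. Hence $\mathbb E\zeta_j(x)^2\to0$ uniformly as $q\to\infty$. The same holds for $\zeta_{j+1}$, by conditioning on $\mathcal F_j$. Thus Lemma 6 applies.

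**Curvature.** For inner $j$, the form $u_{U_s}$ cancels in $\zeta_j-\zeta_{j+1}$. So $L_j$ is $\nu_ju_{U_s}$ plus bounded multiples of two forms $u_W$. Every other $L_j$ is a bounded combination of at most four averages, and each set other than $[d]$ occurs in at most three of these forms.

Since $u_A(v)^2\le\sum_i(u_A)_iv_i^2$, Lemma 6 gives Assumption 2 with
$$b=C\Big(rn\sum_{s,i}u_{W_{si}}+r\sum_su_{U_s}+r^2u_{[d]}\Big).$$
For large $q$, the ratio $b_i/|g_i^*|$ is at most $2Crn^2$ on the sets $W_{si}$, at most $2Cr^2$ on $U^\circ$, and at most $2Cr$ elsewhere. Also, $\sum_{i\in U^\circ}b_i\le2Cr^2$ and $\sum_ib_i\le3Cr^2n^2$. Since $r\le c_0T$ and $rn^2\le c_0\kappa$, conditions (5) hold for small $c_0$.

By Lemma 6, with probability at least $1/2$, the error after $K\le N/2$ queries is at least $N/(8rn)>\epsilon$. Finally, $N=\Omega(\sqrt{T\kappa})$.

#### (ii) The spectral ball

**Construction.** Let $\ell=\lfloor(\kappa/T)^{2/3}\rfloor$ and $N=r\ell$. The variable is $X=[Y,Z]$, with $Y\in\mathbb R^{d\times d}$ and $Z\in\mathbb R^{d\times r}$, where $d$ is sufficiently large in terms of $r$ and $\ell$.

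Let $w_1,\dots,w_N\in\mathbb R^d$ be a uniformly random orthonormal system, and let $\mathcal F_j$ be generated by $w_1,\dots,w_j$. Divide the indices into $r$ groups by $s(j)=\lceil j/\ell\rceil$, and call $j$ *inner* if $\ell\nmid j$. With $e_s$ denoting the standard basis of $\mathbb R^r$, let
$$\zeta_j(X)=\sqrt\ell\,w_j^\top Ze_{s(j)},\qquad \gamma_j=-1/N.$$
Let $\nu_j=1/N$ for inner $j$ and $\nu_j=1/r$ otherwise. Then $0\le\beta_j\le3$.

For inner $j$, let $p_j=w_j-w_{j+1}$ and
$$L_j=\Gamma_j+\sqrt\ell\,\eta_j,\qquad \eta_j(X)=\tfrac2d\operatorname{tr}Y-p_j^\top Yp_j.$$
For the other $j\ge1$, let $L_j=\Gamma_j$. Finally, let $L_0=\Gamma_0-\sqrt\ell\,(3N-2r)\operatorname{tr}Y/d$.

**Solution.** Let $V\in\mathbb R^{d\times r}$ have the orthonormal columns $v_s=\ell^{-1/2}\sum_{s(j)=s}w_j$. Let
$$J=\frac NdI+\sum_{j\text{ inner}}p_jp_j^\top.$$
By (13),
$$g^*=-\big[\sqrt\ell\,J,\ V/r\big],\qquad \Lambda=\big(\ell J^2+VV^\top/r^2\big)^{1/2}.$$
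The matrix $X^*=-\Lambda^{-1}g^*$ has orthonormal rows and minimizes $\langle g^*,\cdot\rangle$ over $Q$. Since $p_j^\top V=0$, we have $JV=(N/d)V$. Therefore
$$X^*=\big[I-(1-\theta)VV^\top,\ \sqrt{1-\theta^2}\,V\big],\qquad \theta=\Big(1+\frac{d^2}{\ell N^2r^2}\Big)^{-1/2}.$$
Thus $\zeta_j(X^*)=\sqrt{1-\theta^2}$ and $\eta_j(X^*)=-2(1-\theta)r/d$. The numbers $\mu_j$ are deterministic and tend to $\nu_j$ as $d\to\infty$, so we may assume $\mu_j\ge\nu_j/2$.

**Concentration.** Condition on $\mathcal F_{j-1}$ and fix $X\in Q$. Each of $w_j$, $w_{j+1}$, and $p_j/\sqrt2$ is uniform on the unit sphere of a subspace of dimension $d'\ge d-N$. Hence $\zeta_j(X)$ and $\zeta_{j+1}(X)$ have second moments at most $\ell/d'$. The quantity $\frac12p_j^\top Yp_j$ has variance at most $2/d'$, and its mean is within $2N/d$ of $\operatorname{tr}Y/d$. Thus $\mathbb EL_j(X)^2\to0$ uniformly as $d\to\infty$, and Lemma 6 applies.

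**Curvature.** Evaluate all forms at an arbitrary $X$. The mean of $\zeta_j$ over group $s$ is $\bar\zeta_s=v_s^\top Ze_s$. Let $\Delta_s$ be the sum of $(\zeta_j-\zeta_{j+1})^2$ over the inner indices of that group. By Cauchy–Schwarz, $\zeta_j^2\le2\bar\zeta_s^2+2\ell\Delta_s$ on the group. Using $N=r\ell$, we obtain
$$\sum_{j\ge1}\frac{L_j^2}{\mu_j}\le O\Big(r\sum_s\bar\zeta_s^2+N\sum_s\Delta_s+N\ell\sum_{j\text{ inner}}\eta_j^2\Big).$$
The three sums are at most $\|X\|_{VV^\top}^2$, $\ell\|X\|_J^2$, and $8\|X\|_J^2$, respectively. The last bound uses $\eta_j^2\le\frac8d\|Y\|_F^2+4\|Y^\top p_j\|^2$. Hence Assumption 2 holds with
$$M=C\big(N\ell J+rVV^\top\big).$$

Since $\Lambda\succeq\sqrt\ell\,J$, $\Lambda\succeq VV^\top/r$, and $\operatorname{tr}J\le3N$,
$$\mathcal E\big(CN\sqrt\ell\big)\le Cr^2,\qquad \mathcal E\big(CN\sqrt\ell+Cr^2\big)=0,\qquad \mathcal E(0)\le4CN^2\ell.$$
Since $r\le c_0T$ and $N\sqrt\ell\le c_0\kappa$, conditions (5) hold for small $c_0$.

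By Lemma 6, with probability at least $1/2$, the error after $K\le N/2$ queries is at least $\frac14\cdot\frac N2\cdot\frac1{2N}=\frac1{16}>\epsilon$. Finally, $N=\Omega(T^{1/3}\kappa^{2/3})$. ∎
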